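# A Short Proof That Pairwise Swapping Maintains Equilibria in Sponsored Search Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Wortman, Vorobeychik, Li, and Langford that a search engine can swap ads at an explicit positive rate without disturbing a symmetric Nash equilibrium. After one fictitious rank is added, the theorem's two hypotheses become one, its two incentive bounds become one, and a single inequality rules out every deviation of a winning advertiser. We obtain the original rate with no genericity assumption. The original statement leaves implicit a condition on how losing ads are chosen for display. We state this condition and show that it is necessary.

## 1 Introduction

A search engine learns how often an ad is clicked in a slot by showing it there. It therefore has a reason to depart occasionally from the ranking that its auction produces. Doing so changes the value of each rank, however, and advertisers who were content with their bids may start to revise them.

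Wortman, Vorobeychik, Li, and Langford [7] proposed the `k-swap` algorithm, which randomly exchanges ads while keeping prices per click fixed. Their main result [7, Theorem 2] gives an explicit positive swapping rate up to which the existing equilibrium survives. Its proof [7, Appendix B], the only one we know of, consists of three lemmas. These treat winners who move to another slot, winners who give up their slot, and losers who take a slot.

In this paper, we prove the theorem without lemmas. We offer each winner a fictitious rank that is at least as good as every losing rank and obeys the same payoff formula as the winning ranks. Giving up a slot then needs no separate analysis.

The original proof is elementary, and we keep two of its ideas: payoff differences are affine in the swapping rate, and losers cannot profit at winning prices. Dummy slots are a standard device, used for example by Aggarwal, Feldman, and Muthukrishnan [1]. Bounding a step by the smallest ratio of slack to slope is the ratio test of linear programming [2]. Other exploration mechanisms have been studied by Singh et al. [5], who analyze the new equilibria induced by rotating ads, and by Jeunen, Koepke, and Wang [4], who perturb scores and consider value-maximizing bidders. Compared with [7], our treatment has three advantages:

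1. It derives both incentive bounds at once, by showing that the second is an instance of the first.
2. It applies to all valuations and relevances satisfying the hypotheses, generic or not.
3. It covers moves between losing ranks, which [7] explicitly leaves to the choice of the lottery over losing ads. We identify exactly which lotteries work.

## 2 Notation and Definitions

There are $K$ slots and $N>K$ advertisers. Advertiser $i$ has value $v_i\ge0$ per click, weight $w_i>0$, and bid $b_i\ge0$. Advertisers are ranked by decreasing $w_ib_i$ and numbered so that advertiser $i$ has rank $i$. Ranks $1,\dots,K$ are *winning* and the others are *losing*. Their occupants are *winners* and *losers*. The price per click for advertiser $i$ at rank $s$ is $p_i^s=w_{s+1}b_{s+1}/w_i$ for $s<N$, and $p_i^N=0$.

We write $c_i^s$ for the estimated click-through rate (CTR) of ad $i$ in slot $s$. As in [7, Section 4], where it is denoted $\hat c_i^s$, this estimate is shared by the advertiser and the search engine. It is positive for $1\le s\le K$ and zero for all other $s$. We do not need CTRs to be monotone or factorable.

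The solution concept is due to Varian [6] and Edelman, Ostrovsky, and Schwarz [3].

**Definition 1.** *The bids form a* symmetric Nash equilibrium (SNE) *if, for all advertisers $i$ and ranks $j$,*

$$G_{i,j}:=(v_i-p_i^i)c_i^i-(v_i-p_i^j)c_i^j\ \ge\ 0. \tag{1}$$

A bid that moves advertiser $i$ to rank $j$ costs at least $p_i^j$ per click, so these inequalities exclude every profitable change of bid. During exploration the same definition applies, with each CTR replaced by its expectation over the swaps.

## 3 The Swapping Algorithm

Fix a swapping distance $k\in\{1,\dots,K\}$ and let $m=K-k+1$. The algorithm of [7] has a *rate* $r\in[0,1]$ and swapping probabilities $r_s=\alpha_sr$. The multipliers $\alpha_s\ge0$ are fixed, with $\alpha_1=1$ and $\alpha_s=0$ for $s\notin\{1,\dots,m\}$.

For $s<m$, swap $s$ exchanges the ads at ranks $s$ and $s+k$. Swap $m$ replaces the ad at rank $m$ by a losing ad, whose rank is drawn from a *lottery* $q=(q_{K+1},\dots,q_N)$. We let $q_{\max}=\max_s q_s$. Each advertiser pays the price of its rank, wherever its ad is shown.

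The swaps are decided in increasing order. Swap $s$ is skipped if swap $s-k$ was made, and is otherwise made with probability $r_s/(1-r_{s-k})$. This is well defined when $r_s+r_{s-k}\le1$ for all $1\le s\le K$, in which case we call $r$ *feasible*. By induction, swap $s$ then has probability $r_s$, and no ad moves twice.

An ad at a winning rank $s$ thus moves up with probability $r_{s-k}$ and down with probability $r_s$. Its expected CTR is $c_i^s-rD_{i,s}$, where

$$D_{i,s}=\alpha_s(c_i^s-c_i^{s+k})-\alpha_{s-k}(c_i^{s-k}-c_i^s).$$

The expected payoff of advertiser $i$ at rank $s$ is therefore

$$u_i^s=(v_i-p_i^s)(c_i^s-rD_{i,s})\qquad\text{for } s\le K, \tag{2}$$

$$u_i^s=r\alpha_mc_i^m\,q_s(v_i-p_i^s)\qquad\text{for } s>K. \tag{3}$$

Advertiser $i$ *prefers* rank $j$ if $u_i^j>u_i^i$. If $k$ is drawn at random, payoffs are averages over $k$, so it is enough to maintain equilibrium for each fixed $k$.

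By Equation 3, the comparison between two losing ranks comes out the same at every positive rate. It is a property of the lottery, to which we give a name.

**Definition 2.** *The lottery $q$ is* stable *if $q_i(v_i-p_i^i)\ge q_j(v_i-p_i^j)$ for all $i,j>K$.*

## 4 Maintaining Equilibrium with a Single Inequality

For $i,j\le K$, the bound of [7] is expressed through

$$J_{i,j}=(v_i-p_i^i)D_{i,i}-(v_i-p_i^j)D_{i,j}, \tag{4}$$

$$Z_i=(v_i-p_i^i)D_{i,i}+\alpha_mq_{\max}c_i^mv_i. \tag{5}$$

We read an empty minimum and $1/0$ as $+\infty$.

**Theorem 1 (cf. [7, Theorem 2]).** *Let the bids form an SNE before exploration. For all $i,j\le K$, assume that $G_{i,j}>0$ if $J_{i,j}>0$, and that $v_i>p_i^i$ if $Z_i>0$. Then*

$$R=\min\left\{\min_{2\le i\le K}\frac1{\alpha_i+\alpha_{i-k}},\quad \min_{i\le K;\,Z_i>0}\frac{(v_i-p_i^i)c_i^i}{Z_i},\quad \min_{i,j\le K;\,J_{i,j}>0}\frac{G_{i,j}}{J_{i,j}}\right\}$$

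*is positive. Every rate $r\le R$ is feasible and has the following properties.*

*(a) No winner prefers any other rank.*

*(b) No loser $i$ with $u_i^i\ge0$ prefers a winning rank. This includes every loser with $p_i^i\le v_i$.*

*(c) If the lottery is stable, no advertiser prefers any other rank, so the bids remain an SNE.*

*Proof.* Feasibility is the first term of $R$ together with $r\le1$.

Add a fictitious losing rank $*$ with free clicks and the best odds in the lottery. That is, set

$$p_i^*=0,\qquad c_i^*=0,\qquad D_{i,*}=-\alpha_mq_{\max}c_i^m,$$

and define $G_{i,*}$, $u_i^*$, and $J_{i,*}$ by Equations 1, 2, and 4. This gives

$$G_{i,*}=(v_i-p_i^i)c_i^i=G_{i,N},\qquad u_i^*=r\alpha_mc_i^m\,q_{\max}v_i,\qquad J_{i,*}=Z_i.$$

Let $i$ range over the winners and $j$ over $\{1,\dots,K,*\}$. Every $G_{i,j}$ is nonnegative by the SNE condition. The two hypotheses together say that $G_{i,j}>0$ whenever $J_{i,j}>0$, and the last two terms of $R$ together are the least ratio $G_{i,j}/J_{i,j}$ over such pairs. Hence $R>0$, and for $r\le R$,

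$$u_i^i-u_i^j=G_{i,j}-rJ_{i,j}\ \ge\ 0. \tag{6}$$

By Equation 3, no losing rank pays more than $*$. This proves (a).

For a loser $i$ and a winning rank $j$, we have $c_i^i=0<c_i^j$, so the SNE condition says $v_i\le p_i^j$. Expected CTRs are nonnegative, so $u_i^j\le0$, which proves (b). If the lottery is stable, Equation 3 gives $u_i^i\ge u_i^s$ for every losing rank $s$. In particular $u_i^i\ge u_i^N\ge0$, so (b) applies to every loser and (c) follows. □

Parts (a) and (b) cover the three kinds of deviation treated in [7], and they hold for every lottery. Section 5 shows that both (b) and (c) are false without their provisos.

The proof uses only two facts about prices: they are nonnegative, and $p_i^N=0$. It therefore also applies if promoted losers are not charged. In that reading of the model, (b) covers every loser and the uniform lottery is stable.

*Example 1.* Take the auction of [7, Example 1]. It has $K=2$, $k=1$, $\alpha_2=1$, equal weights, CTRs $(0.2,0.1)$ for every ad, and truthful bids $(10,5,2)$. The winners' payoffs are as follows.

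| | Rank 1 | Rank 2 | Rank $*$ |
|---|---|---|---|
| Advertiser 1 | $1-0.5r$ | $0.8$ | $r$ |
| Advertiser 2 | $0$ | $0.3$ | $0.5r$ |

Feasibility requires $r\le0.5$. Each winner's own rank stays best in its row until $r=0.4$, so $R=0.4$. □

## 5 The Incentives of Losing Advertisers

The remaining sections are not needed for the proof above. We first show that the conclusion "no advertiser deviates" cannot hold without some condition on the losers, even generically.

*Example 2.* Let $K=k=2$ and $N=4$, with unit weights, values $(10,5,1,0.5)$, and bids $(10,5,3,2)$. The four ranks have prices $(5,3,2,0)$. Advertiser 3 has CTRs $(0.2,0.001)$ and the others have CTRs $(0.2,0.1)$.

Before exploration, the two slots are worth $(1,0.7)$ to advertiser 1, $(0,0.2)$ to advertiser 2, and negative amounts to the losers. The bids therefore form an SNE satisfying the hypotheses of Theorem 1. During exploration,

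$$u_3^3=-0.2\,rq_3\qquad\text{and}\qquad u_3^4=0.2\,rq_4.$$

For every lottery and every $r>0$, advertiser 3 gains $0.2r$ by bidding zero.

Now take $q_3=q_4=1/2$, which gives $R=0.3$. At $r=0.2$, advertiser 3 earns $-0.02$. In slot 2 it would earn $-0.004$, even at the price of 5 needed to displace advertiser 2. Thus a loser can prefer a winning rank, and [7, Lemma 3] also needs a proviso like the one in (b). Both deviations remain profitable under small perturbations of the values, weights, and CTRs. □

Stable lotteries that explore every ad do exist in natural cases. If there is only one loser, the lottery is trivially stable. Suppose instead that the losers bid their values and that their scores $w_iv_i$ are positive and distinct. Choose $q$ so that $q_{i+1}=q_i(1-p_i^i/v_i)$ for $K<i<N$. These probabilities are positive and decreasing. A loser $i$ has a positive margin $v_i-p_i^i$ at its own rank and a nonpositive margin at each rank $j<i$. For $j>i$,

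$$q_j(v_i-p_i^j)\le q_{i+1}v_i=q_i(v_i-p_i^i).$$

Hence this lottery is stable.

## 6 Exact Bounds on the Swapping Rate

It is remarked in [7] that the bound can be made tight by adjusting $q_{\max}$. In our proof, this amounts to replacing $*$ by the best real losing rank. Let $Z_i^\sharp$ be given by Equation 5 with $q_{\max}v_i$ replaced by $\max_{s>K}q_s(v_i-p_i^s)$. Let $R^\sharp$ be $R$ with $Z_i^\sharp$ in place of $Z_i$.

**Theorem 2.** *Let the bids form an SNE before exploration, and let $\alpha_m>0$. A rate $r\in(0,1]$ is feasible and maintains the SNE if and only if $r\le R^\sharp$ and the lottery is stable.*

*Proof.* Feasibility is equivalent to the bound in the first term of $R^\sharp$. By Equations 2 and 3, the advantage of winner $i$'s own rank is $G_{i,j}-rJ_{i,j}$ over a winning rank $j$, and $G_{i,N}-rZ_i^\sharp$ over the best losing rank. The constant terms are nonnegative, so all of these advantages are nonnegative exactly when $r$ satisfies the other two bounds.

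For a loser $i$, the factor $r\alpha_mc_i^m$ in Equation 3 is positive. Thus no loser prefers another losing rank exactly when the lottery is stable. In that case no loser prefers a winning rank either, by the last paragraph of the proof of Theorem 1, whose argument about losers uses only feasibility, stability, and the SNE condition. □

If $\alpha_m=0$, losers are never shown, and parts (a) and (b) of Theorem 1 already give an SNE for every lottery.

## 7 Conclusion

With one fictitious rank, the equilibrium theorem for `k-swap` reduces to Inequality 6 for the winners and a sign check for the losers. The argument also separates the search engine's two choices: the rate controls the winners' incentives, while the losers' incentives depend only on the lottery. Stability can force the lottery to give very little probability to the lowest ranks. It would be useful to know how to price losing ads so as to balance revenue against the speed at which their CTRs are learned.
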